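# The size of the matrices in the tracial moment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the tracial Stochel theorem of Burgdorf, Cafuta, Klep and Povh, a tracial sequence has a representing measure if all its truncations have representing measures on matrices of one fixed size. We ask what happens when the size may depend on the degree.

Assume that every truncation has a representing measure on matrices of some size. We show that the full sequence has one, on matrices of a fixed size, as soon as for some $s$ the single truncation of degree $16s^6$ has one on $s\times s$ matrices. The reason is algebraic: in any number of variables, polynomial identities of degree at most $8s^6$ force a tuple of hermitian matrices to split into blocks of size at most $s$. For $s\ge2$ no such degree bound exists for non-hermitian tuples.

The full sequence also has a representing measure if the size in degree $k$ is at most $\sqrt k/3$ for all large $k$. This part uses the recent linear bound for the length of matrix algebras. The order $\sqrt k$ is optimal: we construct a bounded sequence in two variables whose least size in degree $k$ is exactly $\lfloor\sqrt k\rfloor$.

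*2020 Mathematics Subject Classification.* Primary 47A57, 16R10; Secondary 44A60, 46L10, 90C22.

*Key words and phrases.* tracial moment problem, Stochel's theorem, noncommutative polynomial, polynomial identity, Capelli polynomial, trace-optimization.

## 1. Introduction

A tuple of symmetric matrices splits into $1\times1$ blocks precisely when the quartic expression $\sum_{i,j}\operatorname{tr}\big([A_i,A_j]^t[A_i,A_j]\big)$ vanishes.

In this article we show that blocks of size at most $s$ are likewise recognized by a single trace, of degree polynomial in $s$. We then determine how fast the matrices representing the truncations of a tracial sequence must grow if they do not stay bounded.

**1.1. Motivation.** Stochel [Sto01] proved that a multisequence is a moment sequence if each of its truncations is. Burgdorf, Cafuta, Klep and Povh [BCKP13, Theorem 3.6] carried this over to the tracial moment problem of [BK12]. Their theorem has a hypothesis with no commutative counterpart: the measures for all truncations must live on matrices of the *same size*. The proof needs this because it takes a weak limit of measures on one locally compact space. On the other hand, the flat extension method of [BK12, BCKP13] bounds the size only by the rank of a moment matrix, which grows with the degree. This suggests the following question.

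*How much control of the size does the tracial Stochel theorem need?*

We are not aware of earlier work on this question. The size of atoms in degree four and two variables is studied by Bhardwaj and Zalar [BZ18, BZ21]. Klep, Scheiderer and Volčič [KSV23] treat the full problem with operators affiliated with tracial von Neumann algebras in place of matrices. Even bounded tuples in such algebras need not have moments that are limits of matrix moments [JNVWY20].

Our tool, polynomial identities, has been used to control sizes before. Navascués and Vértesi [NV15] impose dimension constraints by a hierarchy that incorporates identities of ever higher degree. Letzter [Let01] tests irreducibility of matrices *of a given size* by evaluating identities on short words. In our situation the size of the competing matrices is unknown, so the degree of the identities must not depend on it.

The case of size one shows what to aim for.

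**Example 1.1.** Suppose that every truncation of a tracial sequence has a representing measure, and that the truncation of degree four has one on $1\times 1$ matrices. Then the moment of $\sum_{i,j}[X_i,X_j]^*[X_i,X_j]$ is zero. Hence the measures for all higher truncations live on commuting tuples. After diagonalizing, they live on $1\times1$ matrices, and Stochel's theorem applies.

**1.2. Words and tracial sequences.** Let $\mathbb R\langle\underline X\rangle$ be the algebra of noncommutative (nc) polynomials in $\underline X=(X_1,\dots,X_n)$, with the involution $*$ that reverses words. The length of a word $w$ is $|w|$, and the empty word is $1$. We write $\operatorname{tr}$ for the trace and $\operatorname{Tr}$ for the normalized trace.

A *tracial sequence* is a real family $y=(y_w)$, indexed by words, that is invariant under cyclic permutation and reversal of words and has $y_1=1$. Its truncation to words of length at most $k$ is $y_{\le k}$, and $L_y$ is the linear functional $w\mapsto y_w$. A *representing measure of size $s$* for $y$, or for $y_{\le k}$, is a probability measure $\mu$ on $n$-tuples of real symmetric $s\times s$ matrices such that

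$$y_w=\int\operatorname{Tr}w(\underline A)\,d\mu(\underline A)$$

for the words in question. If $y$ has a representing measure of some size, it is a *tracial moment sequence*.

**1.3. The size of a truncation.** It is convenient to allow complex matrices and mixed sizes. A tuple $\underline A$ of hermitian matrices gives the tracial sequence $y^{\underline A}_w:=\operatorname{Re}\operatorname{Tr}w(\underline A)$.

**Definition 1.2.** The *size* $s_y(k)$ is the least $s\ge1$ such that $y_{\le k}$ is a convex combination of sequences $y^{\underline A}_{\le k}$ with $\underline A$ hermitian of size at most $s$. If there is no such $s$, then $s_y(k)=\infty$.

The function $s_y$ is nondecreasing. If $y_{\le k}$ has a representing measure of size $s$, then $s_y(k)\le s$. The tracial Stochel theorem implies that $y$ is a tracial moment sequence if and only if $s_y$ is bounded. Both facts are in Lemma 3.1.

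**1.4. Contribution and reader's guide.** We answer the question in three steps.

First, the size has to be controlled in *one* degree only. If $s_y(k)<\infty$ for all $k$ and $s_y(16s^6)\le s$, then $s_y(k)\le s$ for all $k$ (Theorem 3.2). The finiteness assumption can be replaced by the assumption that $y$ comes from a tracial state on a $C^*$-algebra. The underlying result on polynomial identities is Theorem 2.3, to which Section 2 is devoted.

Second, if $s_y(k)\le\sqrt k/3$ for all large $k$, then $y$ is a tracial moment sequence (Theorem 3.5). Here we use the linear length bound of Vorotnikov, Glebskii, Shipova and Afanasev [VGSA27].

Third, $\sqrt k/3$ cannot be replaced by $\sqrt k$. In Theorem 3.7 we construct a bounded tracial sequence in two variables with $s_y(k)=\lfloor\sqrt k\rfloor$ for all $k\geq1$.

So for $n\ge2$ the growth tolerated by the tracial Stochel theorem is determined up to a factor of $3$. The degree $16s^6$ in the first step is not claimed to be optimal. Our example shows that at least $(s+1)^2$ is needed.

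## 2. Polynomial identities of self-adjoint tuples

In this section we show that a large irreducible self-adjoint tuple violates an identity of $s\times s$ matrices whose degree depends on $s$ alone.

**2.1. Factorial tuples.** The proof needs only a trace and a trivial center.

**Definition 2.1.** A tuple $\underline A=(A_1,\dots,A_n)$ of bounded self-adjoint operators is *factorial* if the unital von Neumann algebra $\mathcal M$ it generates has center $\mathbb C1$ and a faithful tracial state $\tau$.

The main example is an irreducible tuple of hermitian $N\times N$ matrices, for which $\mathcal M=M_N(\mathbb C)$ and $\tau=\operatorname{Tr}$.

Let $\mathcal A_j$ be the complex span of the $w(\underline A)$ with $|w|\le j$. The chain $\mathbb C1=\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$ is constant from its first repetition on. Therefore

$$\dim\mathcal A_m\le m\quad\Longrightarrow\quad\dim\mathcal M\le m.\tag{1}$$

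**2.2. Alternants.** We use the values of Capelli polynomials on words.

**Definition 2.2.** An *$m$-alternant* is an expression

$$\sum_{\pi\in S_m}\operatorname{sgn}(\pi)\,z_0\,a_{\pi(1)}\,z_1\,a_{\pi(2)}\cdots z_{m-1}\,a_{\pi(m)}\,z_m,$$

where the $a_i$ and $z_j$ are words, possibly empty. Its *weight* is $\sum|a_i|+\sum|z_j|$.

For a factorial tuple $\underline A$, let $\delta_m$ be the least weight of an $m$-alternant that does not vanish at $\underline A$, and put $\delta_m=\infty$ if there is none. Thus $\delta_1=0$. A nonvanishing alternant of least weight has $z_0=z_m=1$.

An alternant vanishes wherever the values of $a_1,\dots,a_m$ are linearly dependent. In particular, every $(s^2+1)$-alternant vanishes on all matrices of size at most $s$.

For a tuple of words $a=(a_1,\dots,a_m)$ put $|a|=\sum|a_i|$ and $a^*=(a_1^*,\dots,a_m^*)$. Let $a[i\to u]$ be $a$ with its $i$th entry replaced by $u$.

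Let $f(x_0;x_1,\dots,x_m)$ be a polynomial in $\underline X$ and auxiliary letters $x_i$, each of which occurs once in every monomial. Suppose $f$ is alternating in $x_1,\dots,x_m$. Then $f-\sum_{i=1}^m f|_{x_0\leftrightarrow x_i}$ is $1/m!$ times the alternation of $f$ in all $m+1$ letters. Substituting words turns it into a linear combination of $(m+1)$-alternants. This gives the *exchange rule*

$$f(u;a)(\underline A)=\sum_{i=1}^m f\big(a_i;a[i\to u]\big)(\underline A),\tag{2}$$

valid whenever the substitution of $u$ and $a$ turns every monomial of $f$ into a word of length less than $\delta_{m+1}$.

**2.3. Detecting the size in bounded degree.** The main result of this section is the following.

**Theorem 2.3.** *Let $h\ge1$, and let $\underline A$ be a factorial tuple with $\dim\mathcal M>h$, possibly infinite. Then some $(h+1)$-alternant of weight at most $8h^3$ does not vanish at $\underline A$.*

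We need two lemmas. The first passes from $m$ to $m+1$. It follows Razmyslov's construction of central polynomials [Raz73] and Zubrilin's identity for doubly alternating polynomials [Zub95]; see also [KKR16]. Positivity of the trace lets us run that argument in bounded degree.

**Lemma 2.4.** *If $\underline A$ is factorial, $\dim\mathcal M>m$ and $\delta_m<\infty$, then $\delta_{m+1}\le4\delta_m+2m+2$.*

*Proof.* Put $\delta=\delta_m$ and suppose that $\delta_{m+1}>4\delta+2m+2$. Choose an $m$-alternant $c(a)$ of weight $\delta$ that does not vanish at $\underline A$, where

$$c(x)=\sum_\pi\operatorname{sgn}(\pi)\,x_{\pi(1)}z_1\cdots z_{m-1}x_{\pi(m)}.$$

Put $\tilde c(x)=\sum_\pi\operatorname{sgn}(\pi)\,x_{\pi(m)}z_{m-1}^*\cdots z_1^*x_{\pi(1)}$, so that $c(a)^*=\tilde c(a^*)$. For $m$-tuples of words $a',b'$ let

$$F(a';b')=\tau\big(c(a')(\underline A)\,\tilde c(b')(\underline A)\big).$$

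Fix an $m$-tuple of words $b$ with $|b|\le|a|+m$, and define

$$T(u)=\sum_iF\big(a[i\to ua_i];b\big),\qquad T'(u)=\sum_jF\big(a;b[j\to ub_j]\big).$$

Let $u,v$ be words with $|u|+|v|\le2\delta+m+2$. All words occurring in the next two identities have length at most $4\delta+2m+2$, so (2) is available. Apply it to $c(a[i\to ux_0])\,\tilde c(x)$ with $x_0=va_i$ and $x=b$. This gives

$$F\big(a[i\to uva_i];b\big)=\sum_jF\big(a[i\to ub_j];\,b[j\to va_i]\big).$$

Apply it to $c(x)\,\tilde c(b[j\to vx_0])$ with $x_0=ub_j$ and $x=a$. This gives

$$F\big(a;b[j\to vub_j]\big)=\sum_iF\big(a[i\to ub_j];\,b[j\to va_i]\big).$$

Summing over $i$ and $j$, respectively, we get $T(uv)=T'(vu)$. The same identity for the pair $(vu,1)$ reads $T(vu)=T'(vu)$. Hence

$$T(uv)=T(vu).\tag{3}$$

Now write $\sum_ic(a[i\to x_0a_i])=\sum_\nu\varepsilon_\nu\, l_\nu x_0r_\nu$, with signs $\varepsilon_\nu$ and words satisfying $|l_\nu|+|r_\nu|=\delta$. Put

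$$g(x)=\sum_\nu\varepsilon_\nu\, r_\nu\,\tilde c(x)\,l_\nu.$$

This polynomial is multilinear and alternating in $x_1,\dots,x_m$. We have $\deg g(b)\le2\delta+m$, and $T(u)=\tau\big(g(b)(\underline A)\,u(\underline A)\big)$ because $\tau$ is tracial. By (3) with $u=X_k$,

$$\tau\big([g(b),X_k](\underline A)\;v(\underline A)\big)=0\qquad\text{whenever }|v|\le2\delta+m+1.$$

The polynomial $[g(b),X_k]^*$ is a linear combination of such words $v$. Since $\tau$ is faithful, $[g(b),X_k]$ vanishes at $\underline A$ for every $k$. Thus $g(b)(\underline A)=\gamma(b)1$ with $\gamma(b)\in\mathbb C$, for every $b$ with $|b|\le|a|+m$.

For $b=a^*$ we find $\gamma(a^*)=T(1)=m\,F(a;a^*)>0$. Finally, let $|w|\le m$ and apply (2) to $g(x)x_0$:

$$\gamma(a^*)\,w(\underline A)=\sum_{j=1}^m\gamma\big(a^*[j\to w]\big)\,a_j^*(\underline A).$$

So $\dim\mathcal A_m\le m$. By (1) this contradicts $\dim\mathcal M>m$. ∎

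Iterating Lemma 2.4 gives only an exponential bound. The second lemma stops the iteration early: once a minimal alternant contains a long word, we can pass directly to $h+1$.

**Lemma 2.5.** *If $\underline A$ is factorial and $(2m-1)(h-1)<\delta_m<\infty$, then $\delta_{h+1}\le(h+1)\,\delta_m$.*

*Proof.* Take an $m$-alternant of weight $\delta_m$ whose value $C$ at $\underline A$ is nonzero. It is built from the $2m-1$ words $a_1,\dots,a_m,z_1,\dots,z_{m-1}$, so one of them, say $w$, has length at least $h$. Replace this one entry by a letter $x$ and write the result as $e(x)=\sum_\nu\varepsilon_\nu\, l_\nu xr_\nu$. Put $\tilde e(x)=\sum_\nu\varepsilon_\nu\, r_\nu^*xl_\nu^*$, so that $\tilde e(u)=e(u^*)^*$ for every word $u$. By minimality of $\delta_m$,

$$e(u)(\underline A)=\tilde e(u)(\underline A)=0\qquad\text{whenever }|u|<|w|.\tag{4}$$

For $i=0,\dots,h$ define words $u_i,v_i$ with $|u_i|=i$, and polynomials $f_i$, by

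$$\begin{aligned}w&=u_iv_i,& f_i(x)&=e(xv_i)&&\text{for even }i,\\ w^*&=u_iv_i,& f_i(x)&=\tilde e(xv_i)&&\text{for odd }i.\end{aligned}$$

Then $f_i(u_i)(\underline A)$ equals $C$ for even $i$ and $C^*$ for odd $i$. By (4), $f_i(u_j)(\underline A)=0$ for $j<i$. Consider

$$q=\sum_\pi\operatorname{sgn}(\pi)\,f_0(u_{\pi(0)})\,f_1(u_{\pi(1)})\cdots f_h(u_{\pi(h)}),$$

where $\pi$ runs over the permutations of $\{0,\dots,h\}$. Expanding the $f_i$ shows that $q$ is a signed sum of $(h+1)$-alternants of weight $(h+1)\delta_m$.

Every $\pi\neq\mathrm{id}$ has $\pi(i)<i$ for some $i$, so its term vanishes at $\underline A$. Hence

$$q(\underline A)=CC^*CC^*\cdots\qquad(h+1\text{ factors}).$$

This is a left factor of $(CC^*)^{h+1}$, which is nonzero because $CC^*$ is nonzero and self-adjoint. So one of the alternants in $q$ does not vanish at $\underline A$. ∎

*Proof of Theorem 2.3.* Let $m$ be the largest element of $\{1,\dots,h+1\}$ with $\delta_m\le(2m-1)(h-1)$. It exists because $\delta_1=0$. If $m=h+1$, then $\delta_{h+1}\le 2h^2$ and we are done. Otherwise $m\le h<\dim\mathcal M$, and Lemma 2.4 gives

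$$\delta_{m+1}\le4(2h-1)(h-1)+2h+2=8h^2-10h+6.$$

By the choice of $m$, Lemma 2.5 applies with $m+1$ in place of $m$. Therefore

$$\delta_{h+1}\le(h+1)(8h^2-10h+6)=8h^3-2h^2-4h+6\le8h^3.\qquad∎$$

For $s\ge1$ define the sum of hermitian squares

$$\Phi_s:=\sum_pp^*p,$$

where $p$ runs over the finitely many $(s^2+1)$-alternants of weight at most $8s^6$. Then $\deg\Phi_s\le16s^6$, whatever the number of variables.

**Corollary 2.6.** *A factorial tuple satisfies $\tau(\Phi_s(\underline A))=0$ if and only if $\mathcal M\cong M_N(\mathbb C)$ with $N\le s$. A tuple of hermitian matrices satisfies $\operatorname{Tr}\Phi_s(\underline A)=0$ if and only if it is unitarily equivalent to a direct sum of tuples of size at most $s$.*

*Proof.* The trace of $\Phi_s(\underline A)$ is zero exactly when all the $p(\underline A)$ are zero. A finite-dimensional factor is a full matrix algebra, so the first claim follows from Theorem 2.3 with $h=s^2$. For the second, decompose $\underline A$ into irreducible tuples. ∎

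Self-adjointness cannot be dropped.

**Example 2.7.** Let $e_0,\dots,e_{2d-1}$ be the standard basis of $\mathbb C^{2d}$. Let $A$ be the cyclic shift $e_i\mapsto e_{i+1}$, and let $B=e_0e_d^t$. The products $A^iBA^j$ run through all matrix units, so the pair is irreducible. Moreover $BA^jB=0$ for $0\le j<d$.

Let $p(X,Y)$ be a polynomial identity of $2\times2$ matrices. Its homogeneous parts in $Y$ are identities too. Evaluating at a diagonal $X$ and an off-diagonal matrix unit $Y$ shows that the parts of degree $0$ and $1$ in $Y$ are zero. So every word of $p$ contains $Y$ at least twice, and $p(A,B)=0$ whenever $\deg p\le d$. As $d$ is arbitrary, identities of $2\times 2$ or larger matrices of bounded degree do not bound the size of irreducible non-hermitian pairs.

## 3. The tracial moment problem with growing size

We first restate the results of [BCKP13] in terms of $s_y$. Section 3.2 treats a size bound in one degree, Section 3.3 treats growing size bounds, and Section 3.4 contains the extremal example.

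**3.1. Bounded size.** We use the following two theorems.

- [BCKP13, Theorem 3.8]: If $y_{\le k}$ has a representing measure of size $s$, then it has one of size $s$ with finite support.
- [BCKP13, Theorem 3.6]: If, for a fixed $s$, every truncation of $y$ has a representing measure of size $s$, then so does $y$.

**Lemma 3.1.** *If $y_{\le k}$ has a representing measure of size $s$, then $s_y(k)\le s$. If $s_y(k)\le s$, then $y_{\le k}$ has a representing measure of size $2\cdot s!$. Consequently $y$ is a tracial moment sequence if and only if $s_y$ is bounded.*

*Proof.* The first claim follows from the first theorem above. For the second, replace each hermitian matrix $B+iC$ of size $t\le s$, with $B,C$ real, by the direct sum of $s!/t$ copies of $\left[\begin{smallmatrix}B&-C\\C&B\end{smallmatrix}\right]$. This does not change $y^{\underline A}$. The last claim now follows from the second theorem. ∎

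Hermitian tuples split into irreducible ones. So if $s_y(k)<\infty$, we can write

$$y_{\le k}=\sum_i\lambda_i\,y_{\le k}^{\underline A^{(i)}},\qquad\lambda_i>0,\tag{5}$$

with finitely many irreducible tuples whose largest size is exactly $s_y(k)$. For $p\in\mathbb R\langle\underline X\rangle$ with $2\deg p\le k$ we then have

$$L_y(p^*p)=0\quad\Longleftrightarrow\quad p(\underline A^{(i)})=0\text{ for all }i.\tag{6}$$

**3.2. A size bound in one degree.** We can now extend Example 1.1 to every size.

**Theorem 3.2.** *Let $y$ be a tracial sequence satisfying one of the following conditions:*

(a) *every truncation of $y$ has a representing measure of some size;*

(b) *$y_w=\operatorname{Re}\tau(w(\underline A))$ for a tuple $\underline A$ of self-adjoint elements of a unital $C^*$-algebra with a tracial state $\tau$.*

*Then for every $s\ge1$ the following are equivalent:*

(i) *$s_y(k)\le s$ for all $k$;*

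(ii) *$s_y(16s^6)\le s$;*

(iii) *$L_y(\Phi_s)=0$.*

*If they hold, then $y$ is a tracial moment sequence.*

*Proof.* Clearly (i) implies (ii). Since $\Phi_s$ has degree at most $16s^6$ and vanishes on matrices of size at most $s$, (ii) implies (iii). The final claim follows from Lemma 3.1. It remains to derive (i) from (iii).

In case (a), let $k\ge16s^6$ and take a representation (5). By (6), $\Phi_s$ vanishes at every $\underline A^{(i)}$. By Corollary 2.6 these tuples have size at most $s$.

In case (b) we may assume that $\underline A$ generates the $C^*$-algebra, which is then separable. By Choquet's theorem, $\tau=\int\tau'\,d\nu(\tau')$ for a probability measure $\nu$ on the extreme tracial states. Since $\Phi_s(\underline A)$ is positive, (iii) gives $\tau'(\Phi_s(\underline A))=0$ for almost all $\tau'$. The image of $\underline A$ in the GNS representation of an extreme tracial state is a factorial tuple [Dix77, §6.8].

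By Corollary 2.6, almost every $\tau'$ is therefore the normalized trace at a hermitian tuple $\underline B$ of size at most $s$, with $\|B_j\|\le\|A_j\|$ for all $j$. For fixed $k$, the sequences $y^{\underline B}_{\le k}$ of all such tuples form a compact subset of a finite-dimensional space. Its convex hull is compact, and so contains the barycenter $y_{\le k}$. ∎

**Corollary 3.3.** *If $y$ satisfies* (a) *or* (b) *and is not a tracial moment sequence, then $s_y(k)>(k/16)^{1/6}$ for every $k$.*

*Proof.* Otherwise (ii) holds with $s=s_y(k)$. ∎

In trace-optimization, Theorem 3.2 turns a size constraint into one dimension-free penalty term.

**Corollary 3.4.** *Let $f=f^*\in\mathbb R\langle\underline X\rangle$. Let $f_s$ be the minimum of $\operatorname{Tr}f(\underline A)$ over tuples of hermitian contractions of size at most $s$. Let $\beta(t)$ be the infimum of $\operatorname{Tr}(f+t\Phi_s)(\underline A)$ over tuples of hermitian contractions of all sizes. Then $\beta(t)\to f_s$ as $t\to\infty$.*

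*Proof.* The function $\beta$ is nondecreasing, and $\beta(t)\le f_s$. For $t\in\mathbb N$ choose a tuple that attains $\beta(t)$ up to $1/t$. These tuples define tracial states on the universal unital $C^*$-algebra of $n$ self-adjoint contractions. Since $f$ is bounded there, a weak-$*$ limit point $\tau$ satisfies $\tau(\Phi_s)=0$ and $\tau(f)\le\lim\beta(t)$. By the proof of case (b), $\tau(f)$ is a convex combination of values $\operatorname{Tr}f(\underline B)$ at contractions of size at most $s$. Hence $\tau(f)\ge f_s$. ∎

**3.3. The square root threshold.** If the size is controlled in all large degrees, then the exponent $1/6$ improves to $1/2$. We use the following bound.

- [VGSA27]: If a set $S$ generates the algebra $M_N(\mathbb C)$, then $M_N(\mathbb C)$ is spanned by the products of at most $\frac3{\sqrt2}N-2$ elements of $S$, the empty product included.

**Theorem 3.5.** *Let $y$ be a tracial sequence. If $s_y(k-1)<s_y(k)$, then $s_y(k)>\sqrt k/3$. Hence, if $s_y(k)\le\sqrt k/3$ for all large $k$, then $y$ is a tracial moment sequence. This applies in particular if, for all large $k$, the truncation $y_{\le k}$ has a representing measure of size at most $\sqrt k/3$.*

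*Proof.* We may assume that $N:=s_y(k)$ is finite. Then $N\ge2$, and (5) contains an irreducible tuple $\underline A$ of size $N$. As in [Let01], we evaluate the standard polynomial

$$\mathrm{St}(x_1,\dots,x_{2N-2})=\sum_\pi\operatorname{sgn}(\pi)\,x_{\pi(1)}\cdots x_{\pi(2N-2)}$$

on short words. By the Amitsur–Levitzki theorem [AL50] it vanishes on matrices of size less than $N$. It does not vanish on $M_N(\mathbb C)$, since its value at the matrix units $E_{11},E_{12},E_{22},\dots,E_{N-1,N}$ is $E_{1N}$.

By multilinearity and the length bound, there are words $u_i$ with $|u_i|\le3N/\sqrt2$ such that $p=\mathrm{St}(u_1,\dots,u_{2N-2})$ does not vanish at $\underline A$.

Suppose that $2\deg p\le k-1$. Then (6) in degree $k$ gives $L_y(p^*p)\neq0$, while (6) in degree $k-1$ gives $L_y(p^*p)=0$. This is impossible, so

$$k\le2\deg p\le2(2N-2)\frac{3N}{\sqrt2}<9N^2.$$

This proves the first claim. If $s_y(k)\le\sqrt k/3$ for all large $k$, then $s_y$ is finite and eventually constant, and Lemma 3.1 applies. ∎

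**Remark 3.6.** This is our only use of the preprint [VGSA27]. With Shitov's earlier length bound $2N\log_2N+4N-4$ [Shi19], the same proof gives the conclusion under the hypothesis $s_y(k)=o\big(\sqrt{k/\log k}\big)$.

**3.4. Sharpness.** From now on there are two variables $X,Y$. The example extends to any $n\ge2$ by adding zero matrices.

**Theorem 3.7.** *There is a tracial sequence $y$ in two variables, with $|y_w|\le1$ for all $w$, such that*

$$s_y(k)=\lfloor\sqrt k\rfloor\qquad\text{for all }k\ge1.$$

*For every $k\ge1$ the truncation $y_{\le k}$ has a representing measure of size $\lfloor\sqrt k\rfloor$, but $y$ is not a tracial moment sequence.*

*3.4.1. Pairs with a matrix of rank one.* Let $Z_N$ be the compact set of pairs

$$A=\operatorname{diag}(x_1,\dots,x_N),\qquad B=vv^t,\qquad x\in[-1,1]^N,\quad v\in\mathbb R^N,\quad\|v\|\le1.$$

Put $m_j=\sum_iv_i^2x_i^j$. A word containing $Y$ is a cyclic permutation of some $YX^{j_1}\cdots YX^{j_r}$, and

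$$\operatorname{tr}\big(BA^{j_1}\cdots BA^{j_r}\big)=m_{j_1}\cdots m_{j_r}.\tag{7}$$

The next two lemmas find the first degree in which traces distinguish $Z_s$ from $Z_{s+1}$. They reflect the classical description of the secant varieties of the rational normal curve by Hankel minors [IK99]. We give direct proofs.

**Lemma 3.8.** *Let $f\in\mathbb R\langle X,Y\rangle$ have degree less than $(s+1)^2$. If $\operatorname{tr}f$ vanishes on $Z_s$, then it vanishes on $Z_N$ for every $N$.*

*Proof.* Taking $v=0$ and $A$ scalar shows that every word of $f$ contains $Y$. By scaling $v$ we may assume that $f$ is homogeneous of degree $r\ge1$ in $Y$. By (7) there is a symmetric polynomial $P$ in $r$ commuting variables, independent of $N$, with $\deg P\le\deg f-r$ and

$$\operatorname{tr}f(A,B)=\sum_{i_1,\dots,i_r}v_{i_1}^2\cdots v_{i_r}^2\,P(x_{i_1},\dots,x_{i_r}).$$

Comparing coefficients in $v$ for $N=s$, we see that $P$ vanishes at every point with at most $s$ distinct coordinates.

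Suppose $P\ne0$. Among the points where $P$ is nonzero, choose one with the least number $d$ of distinct coordinates, and let $r_1,\dots,r_d$ be their multiplicities. Then $s<d\le r$. Let $Q(t_1,\dots,t_d)$ be obtained from $P$ by inserting $t_i$ in $r_i$ of the arguments. Then $Q\neq0$, and by minimality $Q$ vanishes on each hyperplane $t_i=t_j$ with $i\ne j$.

On this hyperplane $\partial_iQ+\partial_jQ=0$, since that derivative is tangential. By symmetry of $P$ we also have $\partial_iQ/r_i=\partial_jQ/r_j$ there. So both derivatives vanish on the hyperplane, and $(t_i-t_j)^2$ divides $Q$. It follows that $\deg P\ge d(d-1)$, and

$$\deg f\ge d(d-1)+r\ge d^2\ge(s+1)^2.$$

This contradiction shows that $P=0$. ∎

**Lemma 3.9.** *Let $\pi$ run over the permutations of $\{0,\dots,s-1\}$, and put*

$$H_s=\sum_\pi\operatorname{sgn}(\pi)\prod_{i=0}^{s-1}\big(YX^iX^{\pi(i)}\big).$$

*Then $H_s$ has degree $s^2$ and vanishes on all complex matrices of size less than $s$. Its trace is nonnegative on every $Z_N$ and is not identically zero on $Z_s$.*

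*Proof.* The degree is $s+s(s-1)$. The expression is multilinear and alternating in $1,X,\dots,X^{s-1}$. In size less than $s$ these are linearly dependent by the Cayley–Hamilton theorem.

By (7), $\operatorname{tr}H_s(A,B)=\det(m_{i+j})_{i,j=0}^{s-1}$. This is the Gram determinant of $v,Av,\dots,A^{s-1}v$, so it is nonnegative. It is positive if $N=s$, the $x_i$ are distinct and no $v_i$ is zero. ∎

*3.4.2. Construction of the sequence.* We mix pairs of all sizes. The weights decrease so quickly that, below degree $(s+1)^2$, the pairs of size $s$ can absorb all the larger ones.

*Proof of Theorem 3.7.* Put $k_s=(s+1)^2-1$ and

$$K_s=\operatorname{conv}\big\{y^{(A,B)}_{\le k_s}\ \big|\ (A,B)\in Z_s\big\}.$$

Since $y_1=1$, every affine function of $y_{\le k_s}$ has the form $L_y(f)$ with $\deg f\le k_s$. By Lemma 3.8, the affine hull of $K_s$ therefore contains $y^{(A,B)}_{\le k_s}$ for all $N$ and all $(A,B)\in Z_N$.

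Choose a finite convex combination $z^{(s)}$ of sequences $y^{(A,B)}$ with $(A,B)\in Z_s$, such that $z^{(s)}_{\le k_s}$ lies in the relative interior of $K_s$. There is an $\eta_s\in(0,1]$ such that

$$\frac{z^{(s)}_{\le k_s}+\eta\,\zeta}{1+\eta}\in K_s\tag{8}$$

for all $\eta\in[0,\eta_s]$ and all $\zeta$ in the affine hull of $K_s$ with entries in $[-1,1]$. Choose $\lambda_s>0$ with $\lambda_{s+1}\le\eta_s\lambda_s/2$ and $\sum_s\lambda_s=1$. Then $\sum_{t>s}\lambda_t\le\eta_s\lambda_s$. Define

$$z=\sum_{s\ge1}\lambda_sz^{(s)},\qquad y=\tfrac12\big(z+y^{(0,0)}\big).$$

These are tracial sequences with entries in $[-1,1]$.

*Upper bound.* Fix $s$. The tail $\sum_{t>s}\lambda_tz^{(t)}$, normalized and truncated at degree $k_s$, is an admissible $\zeta$ in (8). Hence the normalized truncation of $\sum_{t\ge s}\lambda_tz^{(t)}$ lies in $K_s$. So $z_{\le k_s}$ is a convex combination of sequences of pairs from $Z_1\cup\dots\cup Z_s$.

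Let $(A,B)$ be such a pair, of size $t\le s$. Take $\lfloor s/t\rfloor$ copies of it and pad with zeros to size $s$. The resulting pair has the sequence $\theta y^{(A,B)}+(1-\theta)y^{(0,0)}$, where $\theta=t\lfloor s/t\rfloor/s\ge\frac12$. Mixing it with the zero pair of size $s$ produces $\frac12\big(y^{(A,B)}+y^{(0,0)}\big)$. Therefore $y_{\le k_s}$ has a representing measure of size $s$.

*Lower bound.* By Lemma 3.9, the linear function $\zeta\mapsto L_\zeta(H_s)$ is nonnegative and not identically zero on $K_s$. It is thus positive on the relative interior. Also $L_{z^{(t)}}(H_s)\ge0$ for all $t$, so $L_y(H_s)>0$. As $H_s$ has degree $s^2$ and vanishes in size less than $s$, we get $s_y(s^2)\ge s$.

Together the two bounds give $s_y(k)=s$ for $s^2\le k\le k_s$. Since $s_y$ is unbounded, Lemma 3.1 shows that $y$ is not a tracial moment sequence. ∎

**Remark 3.10.** The sequence just constructed satisfies condition (a) of Theorem 3.2, and $s_y\big((s+1)^2-1\big)=s$ for every $s$. So for $n\ge 2$ the least degree that can stand in Theorem 3.2(ii) lies between $(s+1)^2$ and $16s^6$. We do not know its order of growth.

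By construction, this sequence does have a representing measure on the disjoint union of the matrix spaces of all sizes. We leave open which growth of $s_y$ guarantees that weaker conclusion.
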